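# On Nearest Neighbor Density Estimators that Integrate to One

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Total Mass of Estimator (6)
3. Consistency and Asymptotic Normality
4. Necessity of a Random Number of Neighbors and of Their Directions
5. The Optimal Soft Count

## 1 Introduction

Let $X_1,\ldots,X_n$ be distinct points of $\mathbb R^p$. Write $|\cdot|$ for the Euclidean norm, $\beta$ for the volume of the unit ball, and $R(1)\le\cdots\le R(n)$ for the ordered distances from $z$ to the $X_i$. The kernel and the k-nn methods both divide the mass found in a sphere about $z$ by its volume. The first fixes the radius in advance and produces a probability density. The second (see [8], [9]) lets the data choose the radius at each $z$, and produces a function with infinite integral.

Rodríguez [11] joined the two methods by a continuum of *double smoothing* estimators. These include

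$$\frac{cb\sum_{i=1}^n K\left((z-X_i)/R(k)\right)}{n\sum_{i=1}^{bk}\omega_iR^p(i)}, \tag{1}$$

with weights $\omega_i$ and constants $b,c$, and a variant in which the denominator has a random number of terms. He observed that a companion class integrates to one when its radii do not depend on $z$. We ask how far along the continuum unit mass can be kept when the radius *does* depend on $z$.

With one extra term it can be kept all the way to the k-nn end. Here is the simplest instance. For $1<k<n$, replace $R(k)$ by the smoothed radius $h=h(z)$ given by

$$h^2=\min_{k<j\le n}\ \frac1{j-k}\sum_{i=1}^jR^2(i). \tag{2}$$

Let $N$ be the number of points at distance less than $h$ from $z$. Let $\bar X$ be their mean, and $s^2$ their mean squared distance from $\bar X$. Then, **for every sample and in every dimension**,

$$\int_{\mathbb R^p}\frac{N/n}{\beta h^p}\cdot\frac{s^2}{s^2+|z-\bar X|^2}\,dz=\left(1-\frac kn\right)^{p/2}. \tag{3}$$

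The first factor is mass per unit volume. For $p=2$ it is the random weights estimator of [11] with uniform weights and radius (2), except that $N-k$ stands in place of $N/2$. The second factor discounts spheres whose points lie to one side of the center.

In general, let $K$ be a nonincreasing radial kernel on the unit ball, and put

$$C(r)=\frac1a\int_r^\infty sK(s)\,ds,\qquad a=\int_0^\infty sK(s)\,ds. \tag{4}$$

Grow the sphere about $z$ until the *soft count* meets a nonincreasing *boundary* $\kappa$. That is, let $h=h(z)$ solve

$$\sum_{i=1}^nC\left(\frac{|z-X_i|}h\right)=\kappa(h). \tag{5}$$

With $u_i=(z-X_i)/h$ and $K_i=K(|u_i|)$, the usual estimator at this radius is $g_n(z)=(nh^p)^{-1}\sum_iK_i$. We study

$$f_n(z)=\frac1{mnh^p}\left\{\sum_iK_i-\frac{\left|\sum_iK_iu_i\right|^2}{\sum_iK_i|u_i|^2-ah\kappa'(h)}\right\}, \tag{6}$$

where the constant $m$, given in (7) below, does not depend on the data. Three boundaries show the range of this family.

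**Case I: (Nearest neighbors)** Take $\kappa\equiv k$. The estimator is equivariant under changes of scale. For the uniform kernel $C(r)=(1-r^2)_+$, equation (5) becomes (2), and $mf_n$ is the integrand of (3).

**Case II: (Bounded radius)** Take $\kappa=k$ on an interval $[0,\ell]$ and let it then decrease through zero. Here $m=1$.

**Case III: (Kernel)** Take $\kappa(h)=\tau(\mu-h)$. As $\tau\to\infty$ the second term in (6) disappears, leaving the classical kernel estimator with bandwidth $\mu$.

Estimators whose radius is chosen at $z$ are called balloon estimators, and their failure to integrate to one is well known (see [12]). The weighted k-nn estimators of [1] share it, and truncation [14] repairs the tails without making the mass exact. Exact mass has been obtained by giving up the single sphere about $z$, either by attaching a bandwidth to each observation [3] or by using a tessellation (see [7]). In forestry, unbiased estimation from the $k$ nearest trees has similarly required mapping trees outside the sample circle [6]. We know of no earlier continuous estimator of unit mass that is computed from one sphere whose radius is chosen by a neighbor count.

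We borrow ideas from two other subjects. Soft counts, and the extra terms that a variable radius creates in a smoothed Newtonian potential, appear in particle simulations [10]. The choice (4) comes from Kiselman's minimum principle [5], in the form used by Demailly [4] (see Remark 2.1). A singular relative of (6), a probability measure on a planar Voronoi diagram, occurs in [2].

In section 2 we prove the main result. Under conditions (K) and (B) stated there, (6) is a probability density for every sample, as smooth as the kernel and boundary permit. In Case II it also has exactly the sample mean. The formula of Case I gives an exactly unbiased estimator of the intensity of a stationary point process.

In section 3 we show that in Cases I and II, with $k\to\infty$ and $k/n\to0$, the estimator is $L_1$ consistent for every density. Under second order conditions $mf_n$ is asymptotically gaussian, with the variance of the kernel estimator.

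Section 4 explains why (6) uses a random number of neighbors and their directions. A continuous estimator based on $k$ nearest neighbors, with $n\ge2k+p-1$, cannot have constant mass unless it ignores the data. For $p\ge2$, a nonnegative estimator of unit mass that uses only distances up to a fixed bound must be a kernel estimator plus a pair term. Its range cannot shrink where the data are dense.

In section 5 we show that, for the uniform kernel, (4) is the only monotone soft count on the ball for which mass per unit volume is never biased downward on stationary patterns.

## 2 Total Mass of Estimator (6)

### Conditions on the Kernel

**(K)** $K$ is continuous, positive and nonincreasing on $[0,1)$, it vanishes on $[1,\infty)$, and $K(|x|)$ is a probability density on $\mathbb R^p$.

A jump at 1 is allowed. Let $M(r)=p\beta\int_0^rs^{p-1}K(s)\,ds$ be the mass of the kernel within radius $r$. Both $C$ and $1-M$ decrease continuously and strictly from 1 to 0 on $[0,1]$. Their ratio has a positive limit at 1, so $1-M\le c_0C$ for some constant $c_0$.

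### Conditions on the Boundary

**(B)** $\kappa$ is nonincreasing and $\mathcal C^1$ on $[0,\infty)$, with $\kappa(0)>1$ and $-\infty\le\kappa(\infty)<n$. Moreover $\kappa'(h)<0$ whenever $\kappa(h)\le1$.

The constant in (6) is

$$m=M(\rho),\qquad\text{where }\rho\in(0,1]\text{ solves }\ C(\rho)=\max\{\kappa(\infty),0\}/n. \tag{7}$$

**Theorem 2.1 (Conservation of mass)** *Assume (K) and (B), and let $X_1,\ldots,X_n$ be any distinct points. Then (5) has a unique solution $h(z)>0$, and:*

*i. $0\le mf_n\le g_n$ and $\int f_n(z)\,dz=1$.*

*ii. If $K(|x|)$ is $\mathcal C^j$ on $\mathbb R^p$ and $\kappa$ is $\mathcal C^{j+1}$, with $0\le j\le\infty$, then $f_n$ is $\mathcal C^j$ jointly in $z$ and the sample.*

*iii. If $\kappa(L)=0$ for some $L$, then $m=1$, $f_n$ has compact support, and there is an integrable $U\ge0$ of compact support such that*

$$\int\varphi f_n\,dz-\frac1n\sum_i\varphi(X_i)=\int U\Delta\varphi\,dz\qquad\text{for all }\varphi\in\mathcal C^2(\mathbb R^p). \tag{8}$$

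By (8), a bounded radius estimator reproduces the sample average of every harmonic function. In particular its mean is the sample mean, and its covariance exceeds that of the empirical distribution by a multiple of the identity.

PROOF. (of theorem 2.1) We show that, almost everywhere,

$$\nabla h=\frac1D\sum_iK_iu_i,\qquad D=\sum_iK_i|u_i|^2-ah\kappa'(h)>0, \tag{9}$$

and

$$mf_n=\operatorname{div}V, \tag{10}$$

where $V$ is a locally Lipschitz field whose flux through large spheres tends to $m$. Cauchy–Schwarz gives $|\sum K_iu_i|^2\le\sum K_i\cdot\sum K_i|u_i|^2$. Since $\kappa'\le0$, it follows that $0\le mf_n\le g_n$. Part i then follows from the divergence theorem and monotone convergence.

PROOF. (of equation (9)) Let $\Gamma(z,h)$ be the left side of (5) minus the right side. It is locally Lipschitz and nondecreasing in $h$. It is negative for small $h$, because at most one point equals $z$, and positive for large $h$.

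Consider any zero of $\Gamma$. If $\kappa(h)>1$, at least two points have $|u_i|<1$, and one of them has $u_i\ne0$. Otherwise $\kappa'(h)<0$. In both cases $D>0$, and the slope of $\Gamma$ in $h$ is bounded below by a positive constant near this zero. Hence the zero is unique and $h(z)$ is locally Lipschitz.

Since $C'(r)=-rK(r)/a$, differentiating $\Gamma(z,h(z))=0$ gives

$$-\frac1{ah}\sum_iK_iu_i+\frac D{ah}\nabla h=0 .$$

A jump of $K$ at 1 does no harm. Where $|u_i|<1$, the $i$th term is a $\mathcal C^1$ function of $(z,h)$. On the set where $|u_i|\ge1$ it vanishes, so its gradient is zero almost everywhere on that set, in agreement with $K_i=0$.

Under the hypotheses of part ii, $C(|x|)$ has gradient $-xK(|x|)/a$, so $\Gamma$ is $\mathcal C^{j+1}$ in all variables. Part ii follows from the implicit function theorem. □

PROOF. (of equation (10)) Put

$$E_0(y)=\frac y{p\beta|y|^p},\qquad E(y,h)=M\left(\frac{|y|}h\right)E_0(y),\qquad V(z)=\frac1n\sum_iE(z-X_i,h(z)).$$

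Recall that $\operatorname{div}E_0=\delta_0$. The field $E$ is locally Lipschitz and equals $E_0$ for $|y|\ge h$. For $|y|<h$ it is $\mathcal C^1$, with

$$\operatorname{div}_yE=h^{-p}K(|y|/h),\qquad\partial_hE=-h^{-p}K(|y|/h)\,\frac yh .$$

Treating the set $|u_i|\ge1$ as before, we obtain almost everywhere

$$\operatorname{div}V=\frac1{nh^p}\Big\{\sum_iK_i-\nabla h\cdot\sum_iK_iu_i\Big\}.$$

By (9) this is $mf_n$.

Now let $|z|\to\infty$. If $\kappa(L)=0$, then $h\le L$, so eventually every $M(|u_i|)$ equals $1=m$. If $\kappa>0$ everywhere, then $h>R(1)\to\infty$ and $|u_i|-|u_j|\to0$. By (5), every $C(|u_i|)$ tends to $\kappa(\infty)/n$, and so $M(|u_i|)\to m$. In both cases $V(z)=(m+o(1))E_0(z)+o(|z|^{1-p})$ uniformly in the direction of $z$. The flux of $E_0$ is one, so the flux of $V$ tends to $m$. □

PROOF. (of equation (8)) Let

$$P(r,h)=\frac1{p\beta}\int_r^\infty\{1-M(s/h)\}s^{1-p}\,ds\ \ge0 .$$

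Direct differentiation gives

$$\nabla_yP(|y|,h)=E(y,h)-E_0(y),\qquad\partial_hP(r,h)=ah^{1-p}C(r/h).$$

Define

$$\Psi(z,h)=\sum_iP(|z-X_i|,h)+a\int_h^Lt^{1-p}\kappa(t)\,dt,\qquad U(z)=\frac1n\Psi(z,h(z)).$$

Since $h\le L$, we have $U\ge0$. Where $R(1)\ge L$ we have $h=L$ and $U=f_n=0$. The function $U$ differs from $n^{-1}\sum_iP(|z-X_i|,1)$ by a locally Lipschitz function, so it lies in $W^{1,1}$.

Finally, $\partial_h\Psi=ah^{1-p}\Gamma$ vanishes at $h(z)$. Therefore $\nabla U=V-n^{-1}\sum_iE_0(\cdot-X_i)$, and taking the divergence gives $\Delta U=f_n-n^{-1}\sum_i\delta_{X_i}$. This is (8), and it completes the proof of the theorem. □

For the uniform kernel and $\kappa\equiv k$ we have $\rho^2=1-k/n$ and $m=\rho^p$. Also

$$\sum_i\left(h^2-R^2(i)\right)_+=\max_j\Big\{jh^2-\sum_{i\le j}R^2(i)\Big\},$$

which turns (5) into (2). This proves (3).

**Remark 2.1** The radius $h(z)$ minimizes $\Psi(z,\cdot)$. Thus $f_n$ is the Laplacian of an infimum over $h$ of smoothed Newtonian potentials plus a penalty. For $p=2$ and constant $\kappa$, the penalty is a multiple of $-\log h$, and the subharmonicity of the infimum is an instance of Kiselman's principle [5], [4].

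The sign of $\kappa'$ matters. If all the points in the sphere were at one place, the braces in (6) would equal $-ah\kappa'\sum K_i/D$. The k-nn boundary $\kappa'=0$ is therefore the borderline case for nonnegativity.

**Corollary 2.1 (Exact unbiasedness)** *Assume (K) and let $\kappa\equiv k>1$. Let $\{X_i\}$ be a stationary simple point process on $\mathbb R^p$, almost surely infinite, with intensity $\theta<\infty$. Then*

$$\hat\theta(z)=\frac1{h^p}\left\{\sum_iK_i-\frac{|\sum_iK_iu_i|^2}{\sum_iK_i|u_i|^2}\right\}$$

*is nonnegative and $\mathrm E\,\hat\theta(0)=\theta$. In particular $\mathrm E\left[h^{-p}\sum_iK_i\right]\ge\theta$.*

PROOF. The computations leading to (9) and (10) are local. They show that the locally finite sum $W(z)=\sum_i\{E(z-X_i,h(z))-E_0(z-X_i)\}$ satisfies $\operatorname{div}W=\hat\theta-\sum_i\delta_{X_i}$. From $1-M\le c_0C$ and (5),

$$|W|\le\frac{c_0k}{p\beta}R(1)^{1-p}.$$

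This bound has finite expectation because $\mathrm P[R(1)\le r]\le\theta\beta r^p$. For a smooth $\varphi\ge0$ of compact support and integral one, stationarity now gives

$$\mathrm E\,\hat\theta(0)-\theta=-\mathrm E\,W(0)\cdot\int\nabla\varphi\,dz=0.\qquad\square$$

## 3 Consistency and Asymptotic Normality

In this section the $X_i$ are i.i.d. with density $f$, and (K) holds. The boundaries $\kappa=\kappa_n$ satisfy (B) and equal $k=k(n)$ on a fixed interval $[0,\ell]$, $\ell>0$, with $k\to\infty$ and $k/n\to0$. This covers Cases I and II. Notice that $1-m\le c_0k/n$.

Integrals of $C$ and $K$ are now taken over $\mathbb R^p$. Put $\sigma^2=\int x_1^2K$, and for $f(z)>0$ define $h_n$ by $nh_n^pf(z)\int C=k$.

**Proposition 3.1 (Universal consistency)** *For every density $f$, $\ \mathrm E\int|f_n-f|\,dz\to0$.*

PROOF. Let $z$ be a Lebesgue point of $f$ with $f(z)>0$, and put $t_n=h(z)/h_n$. For $q(x)=1$, $x$ or $|x|^2$, define

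$$T_q(t)=\frac1{nh_n^p}\sum_iq\left(\frac{z-X_i}{h_n}\right)K\left(\frac{|z-X_i|}{th_n}\right).$$

When $h(z)<\ell$ we have

$$mf_n(z)=t_n^{-p}\left\{T_1(t_n)-|T_x(t_n)|^2/T_{|x|^2}(t_n)\right\}. \tag{11}$$

For bounded $G$ of compact support, Chebyshev's inequality shows that $(nh_n^p)^{-1}\sum_iG((z-X_i)/h_n)\to f(z)\int G$ in probability. The soft count at radius $th_n$ is therefore $k(t^p+o_P(1))$, and so $t_n\to1$ in probability.

As $T_1$ is monotone in $t$, it follows that $T_1(t_n)\to f(z)$. Monotonicity of $K$ also gives $|T_q(t)-T_q(1)|\le4|T_1(t)-T_1(1)|$ for $t\le2$. Hence $T_x(t_n)\to0$ and $T_{|x|^2}(t_n)\to p\sigma^2f(z)$. By (11), $f_n(z)\to f(z)$ in probability.

Since $f_n$ is a density, $\int|f_n-f|=2\int(f-f_n)_+$. Dominated convergence finishes the proof. □

The same argument shows that the sphere holds $k(\beta/\int C+o_P(1))$ points. For the uniform kernel this is about $(p+2)k/2$.

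**Proposition 3.2 (Asymptotic normality)** *Suppose also that $f$ is $\mathcal C^2$ near $z$, that $f(z)>0$, and that $k=O(n^{4/(p+4)})$. Then*

$$\sqrt k\left(mf_n(z)-f(z)-h_n^2B(z)\right)\stackrel{\mathcal Law}{\longrightarrow}N\left(0,\ f^2(z)\int C\int K^2\right),$$

*where*

$$B(z)=\frac{\sigma^2}2\left\{\Delta f(z)-\frac2p\,\frac{|\nabla f(z)|^2}{f(z)}\right\}.$$

PROOF. Write $\tilde T_q=T_q-\mathrm ET_q$. We have $K(r)=\int I(r<s)\,\nu(ds)$ for a finite measure $\nu$ on $(0,1]$. For fixed $s$ and $\delta\le1/2$, the shell between the radii $s(1\pm\delta)h_n$ holds $O(k\delta)$ points on average. Symmetrize, order these points by distance, and apply Doob's inequality. After integration in $\nu$ we get

$$\mathrm E\sup_{|t-1|\le\delta}|\tilde T_q(t)-\tilde T_q(1)|=O\left(\sqrt{\delta/k}\right).$$

Thus $\tilde T_q(t_n)=\tilde T_q(1)+o_P(k^{-1/2})$, and $\tilde T_q(1)=O_P(k^{-1/2})$. By Taylor's formula, uniformly for $1/2\le t\le2$,

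$$\mathrm ET_1(t)=t^p\left\{f(z)+\tfrac12\sigma^2t^2h_n^2\Delta f(z)\right\}+o(h_n^2),$$

$$\mathrm ET_x(t)=-t^{p+2}\sigma^2h_n\nabla f(z)+o(h_n).$$

The hypothesis on $k$ says that $h_n^2=O(k^{-1/2})$. Substituting in (11),

$$mf_n(z)=f(z)+h_n^2B(z)+\tilde T_1(1)+o_P(k^{-1/2}).$$

The term $\tilde T_1(1)$ is the centered kernel estimator with bandwidth $h_n$, and Lindeberg's theorem applies to it. □

In Case II, where $m=1$, the estimator thus has the usual rate and the asymptotic variance of the kernel estimator. In the plane $B=\frac12\sigma^2f\,\Delta\log f$.

## 4 Necessity of a Random Number of Neighbors and of Their Directions

### A fixed number of neighbors

Let $\mathcal X_n$ be the set of samples of $n$ distinct points. We say that $F(z;x)$ *uses $k$ neighbors* if $F(z;x)=F(z;x')$ whenever $x$ and $x'$ have a common set of $k$ nearest neighbors of $z$. Ties are allowed here; for continuous $F$ this makes no difference, since they can be broken by a small perturbation.

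**Theorem 4.1** *Let $F$ be real valued and continuous on $\mathbb R^p\times\mathcal X_n$ and use $k$ neighbors, with $n\ge2k+p-1$. If $F(\cdot\,;x)$ is integrable, with the same integral for every $x\in\mathcal X_n$, then $F$ does not depend on $x$.*

This applies to (1), with $bk$ in place of $k$, whenever $k\ge2$, $\omega_1<1$, and the kernel is continuous on $\mathbb R^p$ and vanishes off the unit ball. No choice of such weights and kernel makes the mass constant when $n\ge2bk+p-1$.

PROOF. It is enough to show, for $k\ge1$, that $F$ uses $k-1$ neighbors. Fix a set $Y$ of $k-1$ points. For $r>0$ exceeding all the distances from $z$ to $Y$, let $\Phi(z,r)$ be the value of $F$ when $Y$ holds the $k-1$ nearest neighbors and $R(k)=r$. This is well defined, because two candidates for the $k$th neighbor can be placed in one sample, where they tie. It is also continuous. We show that $\Phi$ is locally constant in $r$.

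*The test samples.* Fix $(z_0,r_0)$ in the domain of $\Phi$. Let $\mathcal V$ be the set of unit vectors consisting of the vertices of a regular simplex and the directions from $z_0$ to the points of $Y\setminus\{z_0\}$. It has at most $k+p$ elements. For $(c,r)$ in a small neighborhood $\mathcal N$ of $(z_0,r_0)$, the set $Y$ lies in the interior of the convex hull of $c+r\mathcal V$.

For small $\epsilon>0$, form samples consisting of:

- the set $Y$;
- for each $v\in\mathcal V$, one *guard*, placed at either $c+rv$ or $c+r(1+\epsilon)v$;
- enough fixed remote points to make a total of $n$.

Give each sample the sign $(-1)^j$, where $j$ is the number of guards in the inner position. Let $\Sigma(z)$ be the signed sum of $F(z;x)$ over these samples. By hypothesis $\int\Sigma\,dz=0$. Write $z=c+rw$.

*Far from the center.* Suppose $|w|\ge p\epsilon$. Let $v$ minimize and $v'$ maximize $w\cdot v$ over $\mathcal V$. Because of the simplex, $w\cdot v\le-|w|/p$ and $w\cdot v'\ge|w|/p$. For $t,t'\in\{1,1+\epsilon\}$ we get

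$$|w-tv|^2\ge|w-v|^2\ge|w|^2+\frac{2|w|}p+1>|w|^2-\frac{2|w|}p+(1+\epsilon)^2\ge|w-t'v'|^2.$$

Moreover $c+rv$ is a point of the convex hull farthest from $z$. So guard $v$, in either position, is strictly farther from $z$ than the $k$ points formed by $Y$ and guard $v'$. Its position does not affect $F$, and $\Sigma(z)=0$.

*Near the center.* Suppose $|w|<p\epsilon$. Then $F(z;x)=\Phi(z,r\min_vd_v)$, where $d_v$ is either $d_v^-=|w-v|$ or $d_v^+=|w-(1+\epsilon)v|$, and $d_v^-<d_v^+$. Put $t_-=\max_vd_v^-$ and $t_+=\min_vd_v^+$.

For any function $G$, the signed sum of $G(\min_vd_v)$ equals $G(t_+)-G(t_-)$ if $t_-<t_+$, and zero otherwise. Indeed, for $G=I(\cdot>s)$ the sum factors as $\prod_vI(d_v^-\le s<d_v^+)$, and the general case follows by linearity. Consequently, for all $(c,r)\in\mathcal N$,

$$\int_{\{|w|<p\epsilon,\ t_-<t_+\}}\left\{\Phi(c+rw,rt_+)-\Phi(c+rw,rt_-)\right\}dw=0. \tag{12}$$

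*Conclusion.* For $\psi\in\mathcal C_c^\infty(\mathcal N)$ define

$$\Theta(w,t)=\iint\psi(c,r)\Phi(c+rw,rt)\,dc\,dr=\frac1t\iint\psi\left(z-\frac{sw}t,\frac st\right)\Phi(z,s)\,dz\,ds.$$

This function is smooth near $(0,1)$. By (12), $\partial_t\Theta$ has integral zero over the set $\{|w|<p\epsilon,\ t_-<t<t_+\}$. That set is open, is not empty, and shrinks to $(0,1)$ as $\epsilon\to0$. Hence $\partial_t\Theta(0,1)=0$, that is,

$$\iint\Phi(z,s)\,\partial_s\{s\psi(z,s)\}\,dz\,ds=0 .$$

So $\Phi$ is locally constant in $r$, and therefore constant in $r$. By continuity $F$ uses $k-1$ neighbors. □

**Remark 4.1** Continuity cannot be dropped. Let $k\ge2$. For $|u|<1$ the map $z\mapsto X_i+uR(k)$ is a contraction. Hence $z\mapsto u_i=(z-X_i)/R(k)$ is a locally Lipschitz bijection from $\{z:|z-X_i|<R(k)\}$ onto the open unit ball. Its Jacobian is $R^{-p}(k)(1-u_i\cdot u_{(k)})$ almost everywhere, where $u_{(k)}$ belongs to the $k$th neighbor. By the change of variables formula,

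$$\frac1{nR^p(k)}\sum_iK(|u_i|)\,(1-u_i\cdot u_{(k)})$$

is a density. It has jumps where the $k$th neighbor changes, however smooth $K$ is.

### Distances alone

With a radial kernel and the Euclidean norm, (1), its random weights variant and $g_n$ are all functions of the distances $r_i=|z-X_i|$. We say that a function $\Phi(r_1,\ldots,r_n)$ has *range $L$* if it is unchanged when any $r_i>L$ is replaced by $L$. Here $L$ may be arbitrarily large and may depend on $n$. Below, "almost everywhere" refers in each coordinate to Lebesgue measure on $[0,L]$ plus an atom at $L$.

**Theorem 4.2** *Let $p\ge2$, and let $\Phi\ge0$ be a symmetric Borel function of range $L$. Suppose that*

$$\int\Phi(|z-x_1|,\ldots,|z-x_n|)\,dz=1\qquad\text{for all }x\in\mathcal X_n .$$

*Then, almost everywhere,*

$$\Phi(r_1,\ldots,r_n)=\sum_i\phi_1(r_i)+\sum_{i<j}\phi_2(r_i,r_j), \tag{13}$$

*where $n\phi_1$ is a radial probability density, and $\phi_1,\phi_2$ vanish when an argument is at least $L$.*

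*Suppose in addition that there are $\delta>0$, $\ell<L$ and $k\le n-2$ such that $\Phi$ ignores any distance above $\ell$ whenever $k$ other distances are below $\delta$. Then $\Phi$ agrees almost everywhere with a function of range $\ell$.*

The additional hypothesis says that the sphere shrinks where the data are dense. The conclusion says that it was then never larger than $\ell$ anywhere.

PROOF. Put $\Phi_j(r_1,\ldots,r_j)=\Phi(r_1,\ldots,r_j,L,\ldots,L)$. Integrability forces $\Phi_0=0$. Placing all the points more than $2L$ apart shows that $\int\Phi_1(|z|)\,dz=1/n$. Isolating only $n-j$ of them then gives

$$\int\Phi_j(|z-x_1|,\ldots,|z-x_j|)\,dz=j/n \tag{14}$$

for all distinct $x_1,\ldots,x_j$. Integrating (14) over $x_1,\ldots,x_j$ in a large ball shows that $\Phi_j(|y_1|,\ldots,|y_j|)$ is locally integrable on $\mathbb R^{pj}$. Define

$$\phi_j(r_1,\ldots,r_j)=\sum_{T\subset\{1,\ldots,j\}}(-1)^{j-|T|}\Phi_{|T|}(r_T).$$

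Then $\Phi=\sum_S\phi_{|S|}(r_S)$, summed over subsets $S$ of $\{1,\ldots,n\}$, and $\phi_j$ vanishes when an argument is at least $L$. So $\psi(y)=\phi_j(|y_1|,\ldots,|y_j|)$ is integrable with compact support, and its Fourier transform $\hat\psi$ is real analytic.

For $j\ge2$, (14) gives $\int\psi(z-x_1,\ldots,z-x_j)\,dz=0$ for distinct $x_1,\ldots,x_j$. It follows that

$$\hat\psi(\xi_1,\ldots,\xi_j)=0\qquad\text{whenever }\xi_1+\cdots+\xi_j=0.$$

But $\hat\psi$ depends only on the lengths $|\xi_i|$. If $j\ge3$, any $j$ lengths in $(1,2)$ are the sides of a closed planar polygon. Since $p\ge2$, $\hat\psi$ vanishes on an open set, and so $\psi=0$ almost everywhere. This proves (13).

Under the additional hypothesis, take $r_1,\ldots,r_k<\delta$, one distance $s$, one distance $r>\ell$, and all others equal to $L$. Replacing $r$ by $L$ in (13) gives, almost everywhere,

$$\phi_1(r)+\sum_{i\le k}\phi_2(r_i,r)+\phi_2(s,r)=0.$$

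Comparison with $s=L$ shows that $\phi_2(s,r)=0$ for almost all $s$ and $r>\ell$. Then also $\phi_1(r)=0$ for almost all $r>\ell$. □

Theorem 4.2 leaves open the case $p=1$ and estimators of unbounded range.

## 5 The Optimal Soft Count

Take the uniform kernel. Let $A:[0,\infty)\to[0,1]$ be nonincreasing, with $A(0+)=1$ and $A=0$ on $[1,\infty)$. For a point process and $k>1$ put

$$h_A=\inf\Big\{h>0:\sum_iA(|X_i|/h)\ge k\Big\},\qquad\theta_A=\frac{\#\{i:|X_i|<h_A\}}{\beta h_A^p}.$$

The indicator of $[0,1)$, with integer $k$, gives the k-nn estimator. The choice $A(r)=(1-r^2)_+$ gives the radius (2).

**Theorem 5.1** *We have $\mathrm E\,\theta_A\ge\theta$ for all $k>1$ and all point processes as in corollary 2.1 if and only if $A(r)=(1-r^2)_+$.*

PROOF. Sufficiency is corollary 2.1. For necessity, write $\hat A(s)=\int_{\mathbb R^p}A(|x|)\cos(sx_1)\,dx$, and similarly for the uniform kernel $K$ and for $C(r)=(1-r^2)_+$. Since $\nabla C=-xK/a$, integration by parts gives $\hat K'(s)=-as\hat C(s)$. We first show that

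$$\hat A(s)\hat C(s)\ge0\qquad\text{for all }s>0. \tag{15}$$

Fix $s$ and a small $\epsilon>0$, and let $\delta=2\pi/(sj)$ with $j$ an integer. Take the preimage of the lattice $\delta\mathbb Z^p$ under

$$x\mapsto\left(x_1+\epsilon s^{-1}\sin sx_1,\ x_2,\ldots,x_p\right).$$

This pattern is periodic, and a uniform random shift makes it stationary with intensity $\delta^{-p}$. Choose $k=\delta^{-p}\hat A(0)$.

As $j\to\infty$, $\delta^p$ times the number of points in a ball tends to the integral of $1+\epsilon\cos sx_1$ over the ball, uniformly over balls of radius at most 2. Now $A$ is a mixture of indicators of balls. So $\delta^p$ times the soft count about $z$ tends to

$$h^p\{\hat A(0)+\epsilon\hat A(sh)\cos sz_1\},$$

uniformly in $z$ and $1/2\le h\le2$. For small $\epsilon$ this limit has positive derivative in $h$. The radius at $z$ therefore tends uniformly to

$$h_\epsilon(z)=1-\epsilon\frac{\hat A(s)}{p\hat A(0)}\cos sz_1+O(\epsilon^2).$$

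Hence $\mathrm E\,\theta_A/\theta$ tends to the average over a period of $1+\epsilon\hat K(sh_\epsilon(z))\cos sz_1$. This average is

$$1+\epsilon^2\,\frac{as^2\hat A(s)\hat C(s)}{2p\hat A(0)}+O(\epsilon^3),$$

which proves (15).

Now $\hat C(s)$ is a positive multiple of $s^{-\nu}J_\nu(s)$ with $\nu=p/2+1$. All its zeros are real and simple (see [13]). By (15), $\hat A$ vanishes at each of them, so $Q=\hat A/\hat C$ is even and entire. We have $|\hat A(s)|\le\beta e^{|\operatorname{Im}s|}$. On the circles $|s|=\pi(j+\nu/2+1/4)$ with $j$ large, the asymptotic formula for $J_\nu$ gives

$$|\hat C(s)|\ge c\,|s|^{-(p+3)/2}e^{|\operatorname{Im}s|}$$

for some $c>0$. By Cauchy's estimates $Q$ is a polynomial.

On the real axis $\hat K(s)=O(s^{-(p+1)/2})$. The same bound holds for $\hat A$, since it is a mixture of the functions $\beta r^p\hat K(rs)$ with $r\le1$. Thus $Q(s)=O(s)$ along the radii above, and an even polynomial with this property is constant. So $A$ is almost everywhere a multiple of $C$. Monotonicity and $A(0+)=1$ give $A=C$. □
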